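# Testing Heterogeneous Sources from Pooled Samples: A Sharp Threshold and a Staircase of Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Data from many users, sites or time periods are often stored as a single histogram. We study when such a histogram supports testing with fewer samples than learning requires. Each of $T$ arbitrary distributions on $k$ symbols contributes $c$ draws, and the source labels are discarded. The goal is to test whether the average distribution is uniform or $\varepsilon$-far from uniform in total variation. A linear lower bound was known for $c=2$ and $\varepsilon=0.01$, and the case of general $c$ was open.

We show that the answer is governed by $c\varepsilon^2$. The total sample complexity is $\Theta(\sqrt k/\varepsilon^2)$ when $c\varepsilon^2$ is large and $\Theta(k/\varepsilon^2)$ when it is small. For large $c$, sublinear testing begins exactly at $c\varepsilon^2=1/(2\pi)$, and the i.i.d. rate begins at $1/4$. Between these values the optimal exponent of $k$ takes the infinitely many values $5/6,\,9/10,\,13/14,\ldots$, with jumps located by Gauss–Hermite quadrature. In contrast, testing the equality of two unknown averages requires $k^{1-o(1)}$ pooled samples for every fixed $c$ and every fixed $\varepsilon<1$.

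## 1 Introduction

Many monitoring problems ask whether a population follows a reference distribution. Examples include word usage across devices, species abundance across survey sites, and the composition of a training corpus. The contributing units usually differ from one another, and often only their combined counts are available. Secure aggregation, for instance, is designed to reveal a sum and nothing else (Bonawitz et al., 2017).

For identically distributed data, the histogram is a sufficient statistic and testing is much cheaper than learning. Uniformity on $k$ symbols can be tested with $\Theta(\sqrt k/\varepsilon^2)$ samples (Paninski, 2008; Diakonikolas et al., 2019), whereas learning takes $\Theta(k/\varepsilon^2)$.

Garg et al. (2023) extended this theory to the average of $T$ arbitrary sources, with $c$ draws from each. Two draws per source recover the i.i.d. rate (De Palma et al., 2025), provided that the tester knows which draws share a source. Garg et al. also showed that this knowledge matters: for $c=2$ and $\varepsilon=0.01$, testers that see only the pooled histogram fail even with $\Omega(k)$ sources. They proposed the dependence on $c$ as a direction for further work. For pooled data, their result leaves open whether more draws per source restore sublinear testing, how many are needed, and what the rate then is.

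We answer these questions with matching upper and lower bounds. Our procedure, the quadrature test (Algorithm 1), estimates a polynomial majorant of the $\ell_1$ distance to uniformity. To leading order, heterogeneity can neither push its expectation below that distance nor raise its null expectation above the i.i.d. value. For large $c$, the optimal total sample size as $k\to\infty$ is as follows.

| Value of $c\varepsilon^2$ | Optimal total sample size |
|---|---|
| above $1/4$ | $k^{1/2}/\varepsilon^2$ |
| between $(3+\sqrt3)/24\approx0.197$ and $1/4$ | $k^{5/6}/\varepsilon^2$ |
| between $0.183\ldots$ and $(3+\sqrt3)/24$ | $k^{9/10}/\varepsilon^2$ |
| $\vdots$ | $\vdots$ |
| below $1/(2\pi)\approx0.159$ | $k/\varepsilon^2$ |

The linear lower bounds rest on exact identities that express a mixture of null histogram laws as a mixture of alternative ones. The intermediate rates follow from finite moment matching, which also shows that no fixed $c$ lowers the exponent of pooled closeness testing.

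Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 constructs the test, Section 5 states the guarantees, and Section 6 concludes. Appendix A contains all proofs.

## 2 Literature Review

**Distribution testing.** Collision tests originate with Goldreich and Ron (2000). Closeness testing was introduced by Batu et al. (2013), and Chan et al. (2014) determined its i.i.d. complexity, $\Theta(k^{2/3}/\varepsilon^{4/3}+\sqrt k/\varepsilon^2)$. Lower bounds that match moments and compare fingerprints are due to Raskhodnikova et al. (2009) and Valiant (2011). We use this method with a comparison lemma suited to a fixed number of draws per source. Sample complexities between those of testing and learning also occur in tolerant testing (Canonne et al., 2022). Our null hypothesis has no tolerance.

**Polynomial approximation.** Estimating a nonsmooth functional through a polynomial surrogate is a standard technique (Lepski et al., 1999; Cai and Low, 2011; Wu and Yang, 2016). We need a one-sided approximation. The link between such approximations and Gaussian quadrature is classical (Bojanic and DeVore, 1966).

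**Testing with heterogeneous sources.** Levi et al. (2013) and Aliakbarpour and Silwal (2020) test properties of the individual members of a collection of distributions. The closest work is Garg et al. (2023), who introduced both the model for the average and its pooled version. With source labels, they test uniformity from $O(\sqrt k/\varepsilon^2+\varepsilon^{-4})$ samples when $c=2$, and closeness from $O(k^{2/3}/\varepsilon^{8/3})$ samples when $c=3$. De Palma et al. (2025) removed the $\varepsilon^{-4}$ term. To our knowledge, Theorem 1.6 of Garg et al., for $c=2$ and $\varepsilon=0.01$, is the only earlier testing result specific to pooled data in this model.

## 3 Methodology

### 3.1 Statistical Formulation

Let $p_1,\ldots,p_T$ be unknown distributions on $[k]$, with average $\bar p=T^{-1}\sum_tp_t$. Each source supplies $c$ draws, and all $N=cT$ draws are independent. We observe only the histogram $(N_x)_{x\in[k]}$, where $N_x$ is the number of draws equal to $x$.

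Write $u_k$ for the uniform distribution. We call $T$ *feasible* for $(k,c,\varepsilon)$ if some randomized function of the histogram distinguishes
$$
H_0:\ \bar p=u_k\qquad\text{from}\qquad H_1:\ d_{\rm TV}(\bar p,u_k)\ge\varepsilon
$$
with error probability at most $1/3$ on every instance of either hypothesis. The tester knows $k,c,T,\varepsilon$.

A pooled tester cannot discard a source, so feasibility is not obviously monotone in $T$. Our upper bounds therefore cover every $T$ above the stated level, and our lower bounds cover every $T$ below it.

### 3.2 Effect of Heterogeneity on Pooled Counts

**Lemma 3.1 (Collision deficit).** *Let $\mu_x=N\bar p(x)$. Then $\mathbb EN_x=\mu_x$ and*
$$
\mathbb E[N_x(N_x-1)]=\mu_x^2-c\sum_tp_t(x)^2\in\big[(1-1/c)\mu_x^2,\ \mu_x^2\big].
$$

Heterogeneity can thus remove a fraction $1/c$ of the collisions, while a departure from uniformity adds a fraction of at least $4\varepsilon^2$. This motivates the parameter
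$$
\theta=2\varepsilon\sqrt c .
$$
Pairwise collisions cease to separate the hypotheses near $\theta=1$. Below that level, we use collisions of higher order.

## 4 The Quadrature Test for Pooled Samples

### 4.1 A Polynomial Majorant

Throughout, $Z$ is standard normal and $He_j$ is the monic Hermite polynomial of degree $j$ for its law. Let $\mathsf G_n$ be the Gauss–Hermite law with $2n$ atoms. It is symmetric, is supported on the zeros of $He_{2n}$, and has the same moments as $Z$ through order $4n-1$. Define
$$
\tau_n=\int|y|\,d\mathsf G_n(y),\qquad \tau_0=\infty,\qquad \tau_\infty=\mathbb E|Z|=\sqrt{2/\pi}.
$$
The first values are $\tau_1=1$, $\tau_2=\{(3+\sqrt3)/6\}^{1/2}\approx0.888$ and $\tau_3\approx0.856$.

Define the polynomial $h$ by $h(y^2)=He_{2n}(y)/He_{2n}(0)$, and put
$$
P_n(y)=|y|+\frac2\pi\,h(y^2)^2\int_0^\infty\frac{t^2\,dt}{(y^2+t^2)\,h(-t^2)^2}.\tag{1}
$$

**Proposition 1 (Properties of the majorant).** *The function $P_n$ is a polynomial of degree $m=4n-2$, and the following hold.*

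1. *For some $a_n>0$, $P_n(y)\ge\max\{|y|,\ a_n(1+|y|)^m\}$ for all real $y$.*
2. *$\mathbb EP_n(\sigma Z)\le\tau_n$ for every $\sigma\in[0,1]$.*
3. *The sequence $\tau_n$ decreases strictly to $\tau_\infty$.*

### 4.2 The Test Statistic

Let $\rho=T/k$. Define polynomials $C_j$ by the formal expansion
$$
\sum_{j\ge0}C_j(\ell)\frac{w^j}{j!}=\Big(1+\frac{w}{\rho\sqrt c}\Big)^{\ell}\exp\Big(-\sqrt c\,w+\frac{w^2}2\Big).\tag{2}
$$
Put $\eta_x=\sqrt c\,(k\bar p(x)-1)$. We will show that $\mathbb EC_j(N_x)$ is close to $\mathbb E(\eta_x+\sigma_xZ)^j$, where $\sigma_x\in[0,1]$ depends on how the sources share the symbol $x$. Proposition 1 controls both hypotheses uniformly over these unknown $\sigma_x$.

**Algorithm 1 (Quadrature test).** The inputs are the histogram and an order $n$ with $\tau_n<\theta$.

1. Write $P_n(y)=\sum_jb_jy^j$ and set $f=\sum_jb_jC_j$.
2. Compute $S=\sum_{x\in[k]}f(N_x)$.
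3. Reject $H_0$ if $S>k(\theta+\tau_n)/2$.

For fixed $n$, the test uses $O(k)$ arithmetic operations.

## 5 Theoretical Results

### 5.1 Bounds for Every Number of Draws per Source

**Theorem 5.1 (The two extreme regimes).** *There are absolute constants $a,C>0$ such that the following hold for all $k\ge2$, $c\ge1$ and $0<\varepsilon\le1/4$.*

1. *$T$ is feasible whenever $N\ge Ck/\varepsilon^2$. If $c\varepsilon^2\ge1$, it is feasible whenever $N\ge C\sqrt k/\varepsilon^2$.*
2. *If $c\varepsilon^2\le a$, then $T$ is infeasible whenever $N\le ak/\varepsilon^2$.*
3. *Let $\beta=\binom{2c}c4^{-c}$. If $\varepsilon<\beta/(2+2\beta)$, there is $a'=a'(c,\varepsilon)>0$ such that, for all sufficiently large $k$, every $T\le a'k$ is infeasible.*

Order $\varepsilon^{-2}$ draws per source are therefore necessary and sufficient for the i.i.d. rate. With a constant factor fewer, pooled testing is as hard as learning, in both $k$ and $\varepsilon$. For $c=2$, part 3 raises the distance in the lower bound of Garg et al. (2023) from $0.01$ to any value below $3/22$.

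### 5.2 The Critical Window

**Theorem 5.2 (Sharp threshold and staircase).** *Fix $\theta>0$ outside $\{\tau_1,\tau_2,\ldots,\tau_\infty\}$, and set*
$$
\gamma(\theta)=\begin{cases}1-\dfrac1{4n-2},&\tau_n<\theta<\tau_{n-1},\\[2mm] 1,&\theta<\sqrt{2/\pi}.\end{cases}
$$
*There are positive constants $a,C,c_0$, depending only on $\theta$, with the following property. Let $c\ge c_0$, $\varepsilon=\theta/(2\sqrt c)$ and $k\ge k_0(c,\theta)$. Then $T$ is feasible if $N\ge Ck^{\gamma(\theta)}/\varepsilon^2$, and infeasible if $N\le ak^{\gamma(\theta)}/\varepsilon^2$. When $\gamma(\theta)<1$, Algorithm 1 attains the upper bound for every $k$.*

The jumps occur at $c\varepsilon^2=\tau_n^2/4$ and accumulate at $1/(2\pi)$. An exponent $1-1/m$ corresponds to the sample size at which $m$-fold collisions first appear. Only the orders $m=2,6,10,\ldots$ move the threshold. Odd moments can be matched by symmetry. A moment of order $4n$ can be matched by a few atypical symbols, at almost no cost in total variation.

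### 5.3 Two Unknown Averages

In closeness testing there are two collections, $p_1,\ldots,p_T$ and $q_1,\ldots,q_T$, with $c$ draws from each source. We observe one pooled histogram per collection and test $\bar p=\bar q$ against $d_{\rm TV}(\bar p,\bar q)\ge\varepsilon$.

**Theorem 5.3 (Pooled closeness testing).** *Fix $c\ge1$ and $\varepsilon,\delta\in(0,1)$. For all sufficiently large $k$, every $T\le k^{1-\delta}$ is infeasible for closeness testing.*

Learning both averages takes $O(k/\varepsilon^2)$ samples, so the exponent is exactly one. With source labels, three draws per source give exponent $2/3$ (Garg et al., 2023). At a fixed distance, a large constant $c$ thus compensates for missing labels in uniformity testing, but never in closeness testing.

## 6 Conclusion

We determined the cost of discarding source labels when testing an average of heterogeneous distributions. For uniformity, the cost is controlled by $c\varepsilon^2$, and the passage from the learning rate to the i.i.d. testing rate consists of infinitely many steps. Our results do not determine the rate exactly at the jumps, the exact thresholds for small $c$, or the closeness rate when $c$ grows with $k$.

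## References

- Aliakbarpour, M. and Silwal, S. (2020). Testing properties of multiple distributions with few samples. *ITCS*.
- Batu, T., Fortnow, L., Rubinfeld, R., Smith, W. D. and White, P. (2013). Testing closeness of discrete distributions. *J. ACM* 60.
- Bojanic, R. and DeVore, R. (1966). On polynomials of best one sided approximation. *Enseign. Math.* 12.
- Bonawitz, K. et al. (2017). Practical secure aggregation for privacy-preserving machine learning. *CCS*.
- Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.
- Canonne, C. L., Jain, A., Kamath, G. and Li, J. (2022). The price of tolerance in distribution testing. *COLT*.
- Chan, S.-O., Diakonikolas, I., Valiant, G. and Valiant, P. (2014). Optimal algorithms for testing closeness of discrete distributions. *SODA*.
- De Palma, G., Fanizza, M., Mowry, C. and O'Donnell, R. (2025). Non-iid hypothesis testing: from classical to quantum. arXiv:2510.06147.
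- Diakonikolas, I., Gouleakis, T., Peebles, J. and Price, E. (2019). Collision-based testers are optimal for uniformity and closeness. *Chicago J. Theoret. Comput. Sci.*
- Garg, S., Pabbaraju, C., Shiragur, K. and Valiant, G. (2023). Testing with non-identically distributed samples. arXiv:2311.11194.
- Goldreich, O. and Ron, D. (2000). On testing expansion in bounded-degree graphs. *ECCC*.
- Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.
- Levi, R., Ron, D. and Rubinfeld, R. (2013). Testing properties of collections of distributions. *Theory Comput.* 9.
- Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inform. Theory* 54.
- Raskhodnikova, S., Ron, D., Shpilka, A. and Smith, A. (2009). Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM J. Comput.* 39.
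- Valiant, P. (2011). Testing symmetric properties of distributions. *SIAM J. Comput.* 40.
- Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* 62.

## Appendix A. Proofs for Theoretical Results

Index the draws by $i\in[N]$, and let $q_{i,x}$ be the probability that draw $i$ equals $x$.

### A.1 Proof of Lemma 3.1

We have $\mathbb EN_x=\sum_iq_{i,x}=\mu_x$. By independence, $\mathbb E[N_x(N_x-1)]=\mu_x^2-\sum_iq_{i,x}^2$. Finally,
$$
\sum_iq_{i,x}^2=c\sum_tp_t(x)^2\le c\Big(\sum_tp_t(x)\Big)^2=\mu_x^2/c.\qquad\square
$$

### A.2 Proof of Proposition 1

Write $h(x)=\prod_{i=1}^n(1-x/x_i)$ with all $x_i>0$. The coefficients of $He_{2n}$ give $\sum_i1/x_i=n$, so $h(-t^2)\ge1+t^2$. Since $|y|=\frac2\pi\int_0^\infty y^2/(y^2+t^2)\,dt$,
$$
P_n(y)=\frac2\pi\int_0^\infty\frac{y^2+t^2h(y^2)^2/h(-t^2)^2}{y^2+t^2}\,dt .
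$$
The numerator vanishes at $y^2=-t^2$. The integrand is therefore a polynomial in $y^2$ of degree $2n-1$, with positive leading coefficient. It is integrable for each $y$, so its coefficients are integrable by interpolation. Hence $P_n$ is a polynomial of degree $m$ with positive leading coefficient.

By (1), $P_n(y)\ge|y|$, with equality exactly at the zeros of $He_{2n}$. Also
$$
0<P_n(0)\le\frac2\pi\int_0^\infty(1+t^2)^{-2}dt=\frac12 .
$$
Thus $P_n$ is strictly positive, and part 1 follows.

Both $\mathsf G_n$ and $\mathsf G_{n+1}$ integrate $P_n$ exactly. The first gives $\mathbb EP_n(Z)=\tau_n$. The second has an atom where $P_n(y)>|y|$, so $\tau_{n+1}<\tau_n$. By the method of moments, $\mathsf G_n$ converges weakly to the normal law. Its second moment is one, so $\tau_n\to\tau_\infty$. This proves part 3.

For part 2, let $D(y)=P_n(y)-|y|\ge0$ and $d=\mathbb ED(Z)=\tau_n-\tau_\infty$. Put $\sigma_0=d/\tau_\infty\le\sqrt{\pi/2}-1<0.26$. For $0<\sigma\le1$, the density of $\sigma Z$ is at most $1/\sigma$ times that of $Z$, so
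$$
\mathbb EP_n(\sigma Z)\le\sigma\tau_\infty+d/\sigma .
$$
The right side is convex in $\sigma$ and equals $\tau_n$ at $\sigma_0$ and at $1$. This handles $\sigma\in[\sigma_0,1]$.

For smaller $\sigma$, use $He_{2n}(y)e^{-y^2/2}=(-1)^n\mathbb E[Z^{2n}\cos(yZ)]$, which gives $|h(y^2)|\le e^{y^2/2}$. By (1), $D(y)\le P_n(0)h(y^2)^2\le e^{y^2}/2$. For $\sigma\le0.26$ we obtain
$$
\mathbb EP_n(\sigma Z)\le\sigma\tau_\infty+\tfrac12(1-2\sigma^2)^{-1/2}<0.75<\tau_\infty .\qquad\square
$$

### A.3 Auxiliary Results

We use two standard facts.

**The i.i.d. bound** (Paninski, 2008). There is an absolute $a_0>0$ such that, for $k\ge2$ and $\varepsilon\le1/4$, uniformity cannot be tested from $N\le a_0\sqrt k/\varepsilon^2$ i.i.d. draws. Identical sources are allowed, so the bound applies here. In particular, for fixed $c$ and $\varepsilon$, any bounded range of $T$ is infeasible once $k$ is large.

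**The two-prior criterion.** Suppose one prior is supported on null instances and another gives probability at least $0.9$ to alternatives. If the resulting histogram laws are within $1/4$ in total variation, then $T$ is infeasible. Indeed, a valid tester would accept with probability at least $2/3$ under the first prior and at most $0.4$ under the second.

**Lemma A.1 (Enlarging the alphabet).** *For $k'\le k$, there is a Markov kernel from $[k']$ to $[k]$ that maps $u_{k'}$ to $u_k$ and multiplies total variation distances by a factor $\phi\ge\max\{k'/k,\,1-k'/k\}\ge1/2$. Applying it to every source does not increase the distance between mixtures of histogram laws.*

*Proof.* Assign each $j\in[k']$ its own block of $\lfloor k/k'\rfloor$ symbols, and let $\phi=\lfloor k/k'\rfloor k'/k$. Send $j$ to a uniform symbol of its block with probability $\phi$, and otherwise to a uniform symbol outside all blocks. This kernel has the stated effect on distributions. It can be applied to each draw recorded in a histogram, which proves the last claim. $\square$

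**Lemma A.2 (Variance of additive statistics).** *Let $\Delta f(\ell)=f(\ell+1)-f(\ell)$. Let $N_x^{-I}$ be the count of $x$ without the draws in $I$, and put $d_{x,I}=\mathbb E\Delta^{|I|}f(N_x^{-I})$. Then*
$$
\operatorname{Var}\sum_xf(N_x)\le\sum_x\sum_{\emptyset\ne I\subseteq[N]}d_{x,I}^2\prod_{i\in I}q_{i,x}.
$$

*Proof.* Let $\xi_{i,x}$ indicate that draw $i$ equals $x$. Multilinear expansion gives the Hoeffding decomposition
$$
\sum_xf(N_x)=\sum_IS_I,\qquad S_I=\sum_xd_{x,I}\prod_{i\in I}(\xi_{i,x}-q_{i,x}).
$$
The $S_I$ are orthogonal. Each $S_I$ is an orthogonal projection of $\sum_xd_{x,I}\prod_{i\in I}\xi_{i,x}$, obtained by centering in every draw of $I$. For $I\neq\emptyset$, these products indicate disjoint events as $x$ varies. Hence $\mathbb ES_I^2\le\sum_xd_{x,I}^2\prod_{i\in I}q_{i,x}$. $\square$

The next lemma covers $g=1$ or $g=2$ collections of sources. A *pattern* consists of $R$ sources per collection on a finite set of letters. Let $X_l\in\mathbb N^g$ count the draws of letter $l$ from each collection. For $i\in\mathbb N^g$, write $|i|$ for the sum of its entries and define
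$$
M_i=\sum_l\mathbb E\binom{X_l}{i},
$$
where the binomial coefficient is a product over coordinates.

The *$(G,b)$-instance* of a pattern is built in three steps. Split every letter into $b$ equally likely symbols. Place $G$ copies of the result on disjoint alphabets. Relabel all their symbols by a uniformly random permutation.

**Lemma A.3 (Comparison of patterns).** *Fix $c$, $A>0$, $m\ge3$, and two patterns with the same $g$, $R$ and number of letters. Suppose $M_i,M_i'>0$ for $2\le|i|\le m$, and $M_i=M_i'$ for $2\le|i|<m$. As $b\to\infty$, uniformly over $1\le G\le Ab^{m-1}$, the histogram laws of their $(G,b)$-instances have total variation distance at most*
$$
\sqrt A\sum_{|i|=m}\frac{|M_i-M_i'|}{\sqrt{\min(M_i,M_i')}}+o(1).
$$

*Proof.* For one copy and $|i|\ge2$, let $V_i$ be the number of symbols with count $i$. The number of draws per collection is fixed. Hence the sum of the $G$ independent vectors $V$ determines the multiset of counts, and with it the conditional law of the relabeled histogram. It suffices to compare these sums.

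Let $F(y)=\mathbb E\prod_iy_i^{V_i}$, and define $F'$ likewise for the second pattern. Let $\|\cdot\|$ be the sum of the absolute coefficients of a polynomial, a submultiplicative norm. We must bound $\frac12\|F^G-F'^G\|$.

**Step 1: Expansion.** Write
$$
F=\sum_\alpha F_\alpha(y-1)^\alpha,\qquad F_\alpha=\mathbb E\prod_i\binom{V_i}{\alpha_i}.
$$
The number of terms is bounded independently of $b$. Any $j$ given draws coincide with probability at most $b^{1-j}$, and disjoint sets of draws are independent. Summing over families of disjoint sets gives
$$
F_\alpha=O(b^{-w(\alpha)}),\qquad w(\alpha)=\sum_i(|i|-1)\alpha_i.\tag{3}
$$
The count of a symbol is a binomial thinning of $X_l$ with probability $1/b$. Inclusion–exclusion therefore gives
$$
\mathbb EV_i=\sum_{j\ge i}(-1)^{|j|-|i|}\binom jiM_jb^{1-|j|}.\tag{4}
$$

**Step 2: Smoothing.** We use the argument behind the Mineka coupling. Fix $2\le|i|\le m$, and let $e_i$ be the corresponding unit vector. We have $0\le V_i-\mathbf 1\{V=e_i\}\le V_i(\sum_jV_j-1)$. By (3) and (4),
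$$
\mathbb P(V=e_i)=(1+o(1))M_ib^{1-|i|},\qquad \mathbb P(V=0)\to1.
$$
For large $b$, both laws thus contain the uniform law on $\{0,e_i\}$ as a mixture component of weight $\pi_i=\min(M_i,M_i')b^{1-|i|}$.

Let $H$ be a product of $L$ factors, each equal to $F$ or $F'$. Condition on the number $K\sim\operatorname{Bin}(L,\pi_i)$ of factors using this component. By unimodality, $\|(y_i-1)((1+y_i)/2)^K\|$ is twice the largest atom of $\operatorname{Bin}(K,1/2)$, so it is at most $2/\sqrt{K+1}$. Since $\mathbb E(K+1)^{-1}\le\{(L+1)\pi_i\}^{-1}$,
$$
\|(y_i-1)H\|\le\frac2{\sqrt{(L+1)\pi_i}}.\tag{5}
$$

**Step 3: Replacing one copy at a time.** The difference $F^G-F'^G$ is a sum of $G$ terms $(F-F')H$, where each $H$ has $G-1$ factors. We bound the total contribution of each $\alpha\neq0$ to its norm.

- If $\alpha$ involves an index with $|i|>m$, then (3) gives $O(Gb^{-m})=O(1/b)$.
- Otherwise, suppose $|\alpha|\ge2$. Split $H$ into $|\alpha|$ nearly equal groups and apply (5) to each. With (3), the contribution is $O(G^{1-|\alpha|/2}b^{-w(\alpha)/2})=O(1/b)$.
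- If $\alpha=e_i$ with $|i|<m$, the coefficient is $O(b^{1-m})$ by (4). By (5), the contribution is $O(\sqrt{Gb^{1-m}}\,b^{(|i|-m)/2})=O(b^{-1/2})$.
- If $\alpha=e_i$ with $|i|=m$, the coefficient is $(M_i-M_i'+o(1))b^{1-m}$. By (5), the contribution is at most $2\sqrt A\,|M_i-M_i'|/\sqrt{\min(M_i,M_i')}+o(1)$.

Summing these bounds proves the lemma. $\square$

### A.4 Proof of Theorem 5.1

**Step 1: Upper bounds.** Since $\operatorname{Var}N_x\le\mu_x$, the empirical distribution has expected $\ell_1$ error at most $\sqrt{k/N}$. This proves the first claim of part 1.

Now suppose $c\varepsilon^2\ge1$, so that $c\ge16$. Put $\Lambda=N/k$ and
$$
f(\ell)=\ell(\ell-1)-2\Lambda\ell+\Lambda^2,\qquad S=\sum_xf(N_x).
$$
Write $D=\sum_x(\mu_x-\Lambda)^2$, $Q=N^2/k$ and $D_0=4\varepsilon^2Q$, so that $\sum_x\mu_x^2=D+Q$. Lemma 3.1 gives
$$
D-(D+Q)/c\le\mathbb ES\le D.
$$
Under $H_0$, $\mathbb ES\le0$. Under $H_1$, $D\ge D_0$ and $\mathbb ES\ge D-D/16-D/4\ge2D/3$.

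In Lemma A.2, $d_{x,\{i\}}=2(\mu_x-\Lambda-q_{i,x})$, $d_{x,I}=2$ for $|I|=2$, and the higher coefficients vanish. Using $\sum_iq_{i,x}^3\le\mu_x^2$ and $\mu_x\le\sqrt{D+Q}$, we get
$$
\operatorname{Var}S\le8D\sqrt{D+Q}+10(D+Q).
$$
If $N\ge C\sqrt k/\varepsilon^2$, then $D_0\ge4C\sqrt Q$ and $D_0\ge4C^2$. Hence $\sqrt{D+Q}\le\max(D,D_0)/C$, and $\operatorname{Var}S\le(8/C+10/C^2)\max(D,D_0)^2$. For large $C$, Chebyshev's inequality shows that rejecting when $S>D_0/3$ succeeds.

**Step 2: An exact identity on two symbols.** Consider two sources supported on the same two symbols. Describe them by their probabilities for the first symbol. Let $M$ be the number of points in $[0,1/2]$ among $2c$ independent uniform points in $[0,1]$. Then $\mathbb P(M=c)=\beta$.

The *null pair* equals $(1/2,1/2)$ with probability $1/(1+\beta)$, and $(1,0)$ otherwise. Its count of the first symbol has law
$$
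\frac{\operatorname{Bin}(2c,1/2)+\beta\delta_c}{1+\beta}.\tag{6}
$$

Let $U$ be the $c$-th smallest point. Condition on the event $\{U\le1/2\}=\{M\ge c\}$, which has probability $(1+\beta)/2$, and put $W=(1/2-U)/(1-U)$. Given $U$, the $c$ larger points are uniform on $[U,1]$, so $M-c\sim\operatorname{Bin}(c,W)$.

The *alternative pair* equals $(1,W)$ or $(0,1-W)$ with equal probability. Its count is distributed as $M$ given $M\ge c$ in the first case, and as $M$ given $M\le c$ in the second. The mixture is exactly (6).

The two probabilities sum to $1$ for the null pair and to $1\pm W$ for the alternative pair. The standard facts $\mathbb E|M-c|=c\beta$ and $1/(2\sqrt c)\le\beta\le1/2$, together with Jensen's inequality, give
$$
\mathbb EW=\frac\beta{1+\beta}\ge\frac1{3\sqrt c},\qquad \mathbb EW^2\le\frac1{2c},\qquad\mathbb EW^4\le\frac3{4c^2}.
$$
If $Y$ is a sum of $r$ independent copies of $\pm W$, then $r/(9c)\le\mathbb EY^2\le r/(2c)$ and $\mathbb EY^4\le9r^2/(4c^2)$. Hölder's inequality yields
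$$
\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\frac2{81}\sqrt{\frac rc}.
$$

**Step 3: Lower bounds.** For $T\ge2$, put $k'=2\lfloor\min(k,T)/2\rfloor$ and $r=\lfloor T/k'\rfloor$. Divide $[k']$ into two-symbol blocks, and place $r$ independent pairs of sources on each block. Make all remaining sources uniform on $[k']$.

Using null pairs throughout gives a uniform average. Using alternative pairs throughout gives the same histogram law, and an average at distance $T^{-1}\sum_{j\le k'/2}|Y_j|$ from uniform. Here the $Y_j$ are independent copies of $Y$.

Apply Lemma A.1. By Chebyshev's inequality, there are absolute constants $k_1$ and $a_1>0$ such that, when $\min(k,T)\ge k_1$, the final distance is at least
$$
a_1\sqrt{\frac{\min(k,T)}{cT}}=a_1\min\Big\{\sqrt{\frac kN},\ \frac1{\sqrt c}\Big\}
$$
with probability at least $0.9$. Under the assumptions of part 2, this is at least $\varepsilon$ if $a\le a_1^2$. If instead $\min(k,T)<k_1$, those assumptions give $N\le ak_1/\varepsilon^2$, and the i.i.d. bound applies for small $a$. This proves part 2.

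For part 3, $T\le a'k$ with $a'<1$ gives $r=1$. As $T\to\infty$, the distance on $[k']$ converges in probability to $\mathbb EW/2=\beta/(2+2\beta)$. Lemma A.1 retains a fraction at least $1-a'$ of it, which suffices for small $a'$. Bounded $T$ is covered by the i.i.d. bound. $\square$

### A.5 Proof of Theorem 5.2

Since $N\varepsilon^2=T\theta^2/4$, it suffices to show that the critical order of $T$ is $k^{\gamma(\theta)}$.

#### Upper bound

The case $\gamma(\theta)=1$ follows from Theorem 5.1. Let $\theta>\tau_n$ and $m=4n-2$. Constants $C$ in this part depend only on $n$.

**Step 1: Expectation.** Fix a symbol $x$, and write
$$
\lambda=k\bar p(x),\qquad \eta=\sqrt c(\lambda-1),\qquad B=1+|\eta|\ge\lambda,\qquad g_i=\frac{q_{i,x}}{\rho\sqrt c}.
$$
Then $\sum_ig_i=\sqrt c\,\lambda$ and $g_i\le\lambda/\sqrt c$. Hence $\sum_ig_i^j\le\lambda^jc^{1-j/2}$.

The expectation of (2) at $\ell=N_x$ is the formal series
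$$
e^{-\sqrt cw+w^2/2}\prod_i(1+g_iw)=\exp\Big(\sum_{j\ge1}\kappa_j\frac{w^j}{j!}\Big),
$$
where
$$
\kappa_1=\eta,\qquad\kappa_2=1-\sum_ig_i^2,\qquad\kappa_j=(-1)^{j-1}(j-1)!\sum_ig_i^j\quad(j\ge3).
$$
Set $\sigma^2=\max(\kappa_2,0)\in[0,1]$. Then $|\kappa_2-\sigma^2|\le(\lambda^2-1)_+\le2B^2/\sqrt c$, and $|\kappa_j|\le(j-1)!\,B^j/\sqrt c$ for $j\ge3$.

Both $\mathbb EC_j(N_x)$ and $\mathbb E(\eta+\sigma Z)^j$ are values of the polynomial expressing the $j$-th moment in terms of cumulants. The arguments are $(\kappa_1,\kappa_2,\kappa_3,\ldots)$ and $(\eta,\sigma^2,0,\ldots)$, respectively. In each monomial the indices sum to $j$. Therefore
$$
|\mathbb Ef(N_x)-J_x|\le CB^m/\sqrt c,\qquad J_x:=\mathbb EP_n(\eta+\sigma Z).
$$
Proposition 1 and Jensen's inequality give $J_x\ge\max\{|\eta|,a_nB^m\}$. With $J=\sum_xJ_x$, we obtain
$$
|\mathbb ES-J|\le CJ/\sqrt c.\tag{7}
$$
Under $H_0$, Proposition 1 gives $J\le k\tau_n$. Under $H_1$, $J\ge\sum_x|\eta_x|\ge k\theta$.

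**Step 2: Variance.** By (2), $\Delta C_l=l\,C_{l-1}/(\rho\sqrt c)$. Removing at most $m$ draws changes $\kappa_1$ by at most $mB$ and preserves $|\kappa_l|\le CB^l$ for $l\le m$. Thus
$$
|d_{x,I}|\le C(\rho\sqrt c)^{-j}B_x^{m-j}\qquad\text{for }|I|=j\le m,
$$
and $d_{x,I}=0$ for $|I|>m$. Also $\sum_{|I|=j}\prod_{i\in I}q_{i,x}\le(c\rho B_x)^j$.

Put $L=\sum_xB_x^m$, so that $k\le L\le J/a_n$. Lemma A.2 gives
$$
\operatorname{Var}S\le C\sum_{j=1}^m\rho^{-j}\sum_xB_x^{2m-j}\le C\sum_{j=1}^m\rho^{-j}L^{2-j/m}\le CJ^2\sum_{j=1}^m(\rho k^{1/m})^{-j}.
$$
Combine this with (7). If $c$ and $T/k^{1-1/m}$ exceed large constants depending on $\theta$, then $|S/J-1|<(\theta-\tau_n)/(2\theta)$ with probability at least $2/3$. On this event Algorithm 1 is correct.

#### Lower bound for $\tau_n<\theta<\tau_{n-1}$

For $n=1$, use the i.i.d. bound. Otherwise put $r=n-1$ and $m=4r+2$, so that $\theta<\tau_r$.

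**Step 1: Matching $m-1$ Gaussian moments.** Consider the equations
$$
\sum_{i=1}^r\pi_ix_i^j+\psi\,t^{2r-j}=\mathbb EZ^{2j},\qquad j=0,\ldots,2r,
$$
in the unknowns $(\pi_i,x_i)_{i\le r}$ and $\psi$. At $t=0$, take $(\pi_i,x_i)$ from the law of the square of a $\mathsf G_r$ variable, and take $\psi=\mathbb E\,He_{2r}(Z)^2>0$. This is a solution. The Jacobian there is block triangular, with a confluent Vandermonde block and the entry $1$, so it is nonsingular.

For small $t>0$, the implicit function theorem gives a nearby solution. Let $Y$ be symmetric, with $Y^2=x_i$ with probability $\pi_i$ and $Y^2=1/t$ with probability $\psi t^{2r}$. Its first $4r+1=m-1$ moments are Gaussian, and $\mathbb E|Y|>\theta$ for small $t$. After mixing in a small amount of $\mathsf G_m$, we may also assume that $Y$ has at least $m-1$ atoms.

The Jacobian of the first $m-1$ moments with respect to $m-1$ distinct atoms is a rescaled Vandermonde matrix. Hence small changes in the weights and in the prescribed moments can be absorbed by small moves of the atoms. In particular, we may assume that all weights are multiples of $1/s$ for some integer $s$. Fix an integer $R\ge2$ with $\sqrt{1-1/R}\;\mathbb E|Y|>\theta$.

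**Step 2: Exact matching for finite $c$.** Let $\Gamma$ and $\Gamma'$ be independent gamma variables with shapes $c+1$ and $(R-1)c$. Put $\lambda^*=(\Gamma+\Gamma')/(R\Gamma)$. The beta integral gives
$$
\mathbb E(\lambda^*)^j=\binom{Rc}j\Big/\Big\{R^j\binom cj\Big\},\qquad j\le c.\tag{8}
$$
Moreover,
$$
\eta^*:=\sqrt c(\lambda^*-1)=\frac{\Gamma'-(R-1)\Gamma}{R\sqrt c}\cdot\frac c\Gamma
$$
converges in law to $\sqrt{1-1/R}\,Z$ as $c\to\infty$. Each fixed moment of either factor stays bounded, so the moments of $\eta^*$ converge too.

By Step 1, for large $c$ there are numbers $y_1,\ldots,y_s$ whose empirical law has the same first $m-1$ moments as $\eta^*$. They converge to the atoms of $\sqrt{1-1/R}\,Y$, listed with multiplicity. In particular, $s^{-1}\sum_l|y_l|>\theta$. Put $\lambda_l=1+y_l/\sqrt c$. These numbers are positive for large $c$, and they average to $1$ by (8).

**Step 3: The two patterns.** Take $R$ sources on the letters $[R]\times[s]$. In the null pattern, every source is uniform. In the alternative pattern, source $t$ puts mass $\lambda_l/s$ on $(t,l)$. Its average is at distance $\sum_l|y_l|/(2s\sqrt c)>\varepsilon$ from uniform. By (8),
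$$
M_j=Rs^{1-j}\binom cj\,\mathbb E(\lambda^*)^j,\qquad M_j'=Rs^{1-j}\binom cj\,\frac1s\sum_l\lambda_l^j .
$$
These agree for $j<m$. The $m$-th moments of $\lambda^*$ and of the $\lambda_l$ differ by
$$
c^{-m/2}\Big\{\mathbb E(\eta^*)^m-\frac1s\sum_ly_l^m\Big\}=O(c^{-m/2}).
$$
Since $M_m$ and $M_m'$ are of order $c^m$, we get $|M_m-M_m'|/\sqrt{\min(M_m,M_m')}\le C_\theta$ for all large $c$.

Fix such a $c$, and let $T\le ak^{1-1/m}$. Take $G=\lfloor T/R\rfloor$ and $b=\lfloor k/(sT)\rfloor$. Use the $(G,b)$-instances, and make each of the other $T-GR$ sources uniform on $sb$ new symbols. The alphabet has size $k'=Tsb\le k$, and the null average is uniform on it.

As $k\to\infty$, uniformly over these $T$, we have $b\to\infty$, $k'/k\to1$ and $Gb^{1-m}\le(2s)^{m-1}a^m$. For small $a=a(\theta)$ and large $k$, Lemma A.3 bounds the distance between the histogram laws by $1/4$.

After Lemma A.1, the alternative retains a fraction at least $(GR/T)(k'/k)$ of the pattern's distance from uniform. It is therefore $\varepsilon$-far once $T$ and $k$ are large. The two-prior criterion applies, and the i.i.d. bound covers bounded $T$.

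#### Lower bound for $\theta<\sqrt{2/\pi}$

Choose $\delta\in(0,1/2)$ with $(1-\delta)(1-2\delta)\sqrt{2/\pi}>\theta$. Put $\zeta=e^{-c}c^c/c!$, so that $\zeta\sim(2\pi c)^{-1/2}$. Constants $C$ in this part are absolute. By the i.i.d. bound, we may assume that $T$ is large in terms of $c$ and $\theta$.

**Step 1: An exact Poisson identity.** Let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a unit-rate Poisson process, and let $M$ count the arrivals in $[0,c]$.

- On $\{M\le c\}=\{\Gamma_{c+1}>c\}$, the law of $M$ given $\Gamma_{c+1}$ is $\operatorname{Bin}(c,c/\Gamma_{c+1})$.
- On $\{M\ge c\}=\{\Gamma_c\le c\}$, the law of $M-c$ given $\Gamma_c$ is $\operatorname{Poi}(c-\Gamma_c)$.

Add the law of $(c/\Gamma_{c+1},0)$ restricted to the first event and the law of $(1,c-\Gamma_c)$ restricted to the second. The total mass is $1+\zeta$. Normalizing gives a law $\Pi$ on pairs $(u,v)$ such that
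$$
\int\operatorname{Bin}(c,u)*\operatorname{Poi}(v)\,d\Pi(u,v)=\frac{\operatorname{Poi}(c)+\zeta\delta_c}{1+\zeta}.\tag{9}
$$
Since $\mathbb E(c-M)_+=\mathbb E(M-c)_+=c\zeta$,
$$
\mathbb E_\Pi[c(1-u)]=\mathbb E_\Pi v=\frac{c\zeta}{1+\zeta}.\tag{10}
$$

**Step 2: The null prior.** Work on the alphabet $[T]$. Put $d=\lceil\delta T\rceil$ and $r=T-d$, and call the last $d$ symbols the reserve. Every source below gives equal mass to all reserve symbols. It therefore suffices to compare the counts on $[r]$.

Draw $\omega=(u_x,v_x)_{x\le r}$ from $\Pi^{\otimes r}$. Given $\omega$, draw independent $Y_x\sim\operatorname{Bin}(c,u_x)*\operatorname{Poi}(v_x)$, and write $K_\omega$ for their joint law. Let $\Sigma=\sum_{x=1}^rY_x$, draw an independent $Y_0\sim\operatorname{Poi}(cd)$, and set $E=\{Y_0+\Sigma=cT\}$.

By (9), the vector $Y=(Y_1,\ldots,Y_r)$ can also be generated as follows. Include each $x\le r$ in a set $\mathcal A$ independently with probability $\zeta/(1+\zeta)$. Set $Y_x=c$ on $\mathcal A$, and draw $Y_x\sim\operatorname{Poi}(c)$ elsewhere.

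Given $\mathcal A$ and $E$, this is the count law of an instance with a point-mass source at each $x\in\mathcal A$ and $T-|\mathcal A|$ sources uniform on $[T]\setminus\mathcal A$. The average of that instance is uniform. Hence the law of $Y$ given $E$ arises from a null prior.

Stirling's bound gives $\mathbb P(\operatorname{Poi}(j)=j)\ge1/(e\sqrt j)$. Taking $j=c(T-|\mathcal A|)$, we get $\mathbb P(E)\ge1/(e\sqrt{cT})$.

**Step 3: Removing the constraint on the total.** Put $\varphi(z)=\mathbb P(Y_0=cT-z)$. Fourier inversion for the Poisson law gives
$$
\varphi(z)\le C/\sqrt{cd},\qquad|\varphi(z+1)-\varphi(z)|\le C/(cd).
$$
Let $\widetilde\Pi$ be the law of $\omega$ given $E$. Its density with respect to $\Pi^{\otimes r}$ is $\mathbb E[\varphi(\Sigma)\mid\omega]/\mathbb P(E)\le C/\sqrt\delta$.

The law of $(\omega,Y)$ given $E$ has density $\varphi(\Sigma)/\mathbb P(E)$ with respect to the unconditional law. Comparing the two densities, the null count law and $\int K_\omega\,d\widetilde\Pi$ differ in total variation by at most
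$$
\frac{\mathbb E\big|\varphi(\Sigma)-\mathbb E[\varphi(\Sigma)\mid\omega]\big|}{\mathbb P(E)}\le\frac{C\sqrt{cT}}{cd}\sqrt{\mathbb E\operatorname{Var}(\Sigma\mid\omega)}\le\frac{C\sqrt\zeta}\delta.\tag{11}
$$
The last step uses $\mathbb E\operatorname{Var}(\Sigma\mid\omega)\le2rc\zeta$, which follows from (10).

**Step 4: The alternative prior.** Draw $\omega\sim\widetilde\Pi$ and put $\mu=\sum_xv_x$. Let $w=\min\{1,\mu/\Gamma'_{cd+1}\}$, where $\Gamma'_{cd+1}$ is the $(cd+1)$-st arrival time of an independent unit-rate Poisson process.

Source $x\le r$ puts mass $u_x$ on $x$. Each of the other $d$ sources puts mass $wv_x/\mu$ on each $x\le r$, interpreted as zero if $\mu=0$. Every source spreads its remaining mass evenly over the reserve.

Average over $w$ with $\omega$ fixed. As in Step 1, the number of draws that the last $d$ sources place in $[r]$ is distributed as $\min\{\operatorname{Poi}(\mu),cd\}$. The counts on $[r]$ are therefore within $\mathbb P(\operatorname{Poi}(\mu)>cd)\le\mu/(cd)$ of $K_\omega$. By (10) and the density bound, this error averages to at most $C\zeta\delta^{-3/2}$. Together with (11), the two histogram laws are within $1/4$ for $c\ge c_0(\theta)$.

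A symbol with $u_x<1$ has $v_x=0$, so $\bar p(x)=u_x/T$. The distance from uniform is thus at least $T^{-1}\sum_{x\le r}(1-u_x)$. By (10) and the law of large numbers, this exceeds $(1-2\delta)\zeta/(1+\zeta)$ with $\Pi^{\otimes r}$-probability tending to one as $T\to\infty$. The density bound gives the same conclusion under $\widetilde\Pi$.

For $T\le\delta k$, Lemma A.1 moves both priors to $[k]$ and leaves a distance of at least
$$
(1-\delta)(1-2\delta)\frac{\zeta}{1+\zeta}>\frac\theta{2\sqrt c}=\varepsilon
$$
for large $c$. The two-prior criterion completes the proof. $\square$

### A.6 Proof of Theorem 5.3

Fix an integer $m\ge3$ with $m\delta>1$. We construct two patterns with $m$ sources per collection.

**Step 1: Balanced letters span the moment space.** The *type* of a letter is a pair $(w,w')$ of nonnegative vectors in $\mathbb R^m$, giving its unnormalized masses in the two collections. Call the type *balanced* if $\sum_tw_t=\sum_tw'_t$. Let $A_i$ be the coefficient of $z^i$ in $\prod_t(1+w_tz)^c$, and define $A_j'$ from $w'$ in the same way. If all masses are divided by $L$, the letter contributes $L^{-i-j}A_iA_j'$ to $M_{(i,j)}$.

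For $i\ge1$, $A_i$ equals $(-1)^{i-1}(c/i)\sum_tw_t^i$ plus a polynomial in lower power sums. The map $w\mapsto(A_1,\ldots,A_m)$ is thus locally invertible wherever $w$ has distinct coordinates. Over positive balanced types, $A_1'=A_1$, and the range of $(A_1,\ldots,A_m,A_2',\ldots,A_m')$ contains an open set.

The coordinates of
$$
\Phi(w,w')=\big(A_1,\ (A_iA_j')_{2\le i+j<m}\big)
$$
are distinct monomials in these variables, so they are linearly independent. By density, there are positive rational balanced types $\omega_1,\ldots,\omega_D$ whose vectors $\Phi(\omega_l)$ form a basis. Let $K_0$ be their total mass in either collection.

**Step 2: Hiding letters with disjoint supports.** Choose an integer $K$ with $K/(K+K_0)>\varepsilon$. Let $v=(t,0,\ldots,0)$ for a small rational $t>0$.

- The alternative pattern contains each $\omega_l$ with multiplicity $1$, and each of $(v,0)$ and $(0,v)$ with multiplicity $K/t$.
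- The null pattern contains each $\omega_l$ with multiplicity $1+\xi_l$, and $(v,v)$ with multiplicity $K/t$.

The types built from $v$ carry mass $K$ per collection in both patterns. Their contributions to the sums of $A_iA_j'$ with $i+j\ge2$ are $O(Kt)$. Step 1 gives rational $\xi_l=O(Kt)$ that equalize these sums for $2\le i+j<m$ and leave the total mass unchanged. For small $t$, all multiplicities are positive.

Clear the denominators of the multiplicities by a common factor, and replace each letter by its $m$ cyclic shifts across the sources. Every source in either pattern now has the same total mass, by which we normalize. Pad with unused letters to a common alphabet size $s$.

The null pattern has equal averages, and the alternative has averages at distance $K/(K+K_0)$. The moment conditions of Lemma A.3 hold, with positivity supplied by the types $\omega_l$.

**Step 3: Conclusion.** For $T\le k^{1-\delta}$, take $G=\lfloor T/m\rfloor$ and $b=\lfloor(k-1)/(sT)\rfloor$. Use the $(G,b)$-instances, and let all remaining sources be point masses at one spare symbol. Then $b\to\infty$ and $Gb^{1-m}=O(k^{1-m\delta})\to0$. By Lemma A.3, the distance between the histogram laws tends to zero.

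The alternative averages are at distance $(Gm/T)\,K/(K+K_0)$. This exceeds $\varepsilon$ for all $T\ge T_0$, where $T_0$ does not depend on $k$. The two-prior criterion applies to these $T$.

For $T<T_0$, use identical sources within each collection. Under the null, both collections are uniform on the same random set of size $\lfloor k/2\rfloor$. Under the alternative, they are uniform on disjoint random sets of that size. With probability tending to one no symbol repeats, and conditional on this event the two laws coincide. $\square$
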